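# Semi-Instruments by Merging: How Far Many Small Causes Can Bend a Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-instrument is an exogenous variable whose direct effect on the outcome is an affine function of its effect on the treatment. This looks like a coincidence. We show that it becomes the rule when many small, arbitrarily invalid candidates are merged into one variable. Let $H$ be the sum of the squared shares of variance that the candidates contribute. Under tail and smoothness conditions, a fraction of order at most $H$ of the variance of their direct effects survives as nonlinearity. We find the leading term of the worst-case fraction, expand the bias to every order with optimal remainders, and extend the bound to interacting causes. For identically distributed causes we prove a dichotomy that assumes only finite variance. There are two consequences. With bounded effects and some Gaussian outcome noise, no test can tell the merged variable from an instrument using fewer than about $1/H$ observations. And a treatment whose causes are all small acts as its own semi-instrument: ordinary regression nearly recovers the causal curve up to an affine term, even if every cause is a hidden confounder.

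## 1 INTRODUCTION

Confounding can distort a causal curve in two ways. It can tilt the curve by adding a linear term, or it can bend it. The difference matters, because a tilt leaves intact our conclusions about diminishing returns and about how to divide a fixed amount of treatment.

Let $Z_1,\dots,Z_K$ be independent common causes of a treatment $X$ and an outcome $Y$:

$$W=\sum_j f_j(Z_j),\qquad G=\sum_j g_j(Z_j),\tag{1}$$
$$X=W+\epsilon_X,\tag{2}$$
$$Y=s(X)+G+\epsilon_Y.\tag{3}$$

The centered errors may depend on each other, but are jointly independent of the $Z_j$.

Chu, Scheines and Spirtes (2001) call $Z_j$ a *semi-instrument* if $g_j$ is an affine function of $f_j$. Under their conditions such a variable determines $s$ up to an affine term. To compare two semi-instruments, they merge them into $W$ and ask whether $W$ is again a semi-instrument.

What does merging do to candidates that are not semi-instruments? The answer depends on the function

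$$\lambda(W)=E[G\mid W],$$

which has two readings. If we observe $W$, then

$$E[Y\mid W,\epsilon_X]=s(X)+\lambda(W)+E[\epsilon_Y\mid\epsilon_X],$$

so $\lambda$ is the apparent direct effect of the merged variable. If instead the $Z_j$ are hidden and comprise all the causes of $X$, then $X=W$ and $E[Y\mid X]=s(X)+\lambda(X)$. Now $\lambda$ is the confounding bias.

In both cases we want to know how far $\lambda$ can be from an affine function when the $g_j$ are unrestricted.

## 2 PRIOR WORK

Proportional direct effects reappear as an undetectable case in recent work on instrument tests (Guo et al 2026; see also Guo et al 2024). Li, Shen and Pan (2024) obtain linear confounding by assuming jointly Gaussian errors. We show that approximate linearity follows from the causes being small. The variable $G$ need not be close to Gaussian.

Sensitivity analysis usually bounds a bias by the total strength of the confounders (Cornfield et al 1959, Cinelli and Hazlett 2020). Our bound becomes small when that strength is spread over many causes, even if together they explain all of the treatment.

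Approximate linearity of conditional means is a familiar idea. Zabell (1980) studies conditioning on a sum for a fixed distribution of the summands. Hall and Li (1993) treat one linear projection given another, for most directions. We need bounds for given, unequal causes that hold uniformly over nonlinear direct effects.

The closest work concerns information-theoretic central limit theorems. Dembo, Kagan and Shepp (2001) find the maximal correlation between partial sums. Johnson and Barron (2004) and Artstein et al (2004) obtain convergence rates from a Poincaré inequality, the latter in terms of fourth powers of weights. Johnson (2020) studies the eigenvalue that we call $\Lambda_K$, for identically distributed summands. He shows that $\Lambda_2<1$ implies $\Lambda_K=O(1/K)$, gives a lower bound from quadratic test functions, and computes the normal and gamma cases.

We show that this lower bound is asymptotically exact whenever any $\Lambda_K$ is below one. We also find the leading term for unequal causes, many of which may be discrete, and give expansions of every order.

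## 3 APPROACH

Write $W_j=f_j(Z_j)$ and $G_j=g_j(Z_j)$. These are centered and square integrable, and $\|\cdot\|$ is the $L^2$ norm. Scale $W$ to have variance one, so that the *shares* $p_j=\mathrm{Var}(W_j)>0$ add to one. Put

$$H_k=\sum_jp_j^k,\qquad H=H_2,\qquad p_*=\max_jp_j.$$

With equal shares, $H=1/K$.

Let $a=E[GW]$ and $R=G-aW$. The best affine approximation to $\lambda(W)$ is $aW$, and the remainder is $E[R\mid W]$. We define the *bending factor* as

$$\Lambda=\sup_{g_1,\dots,g_K}\frac{\|E[R\mid W]\|^2}{\|G\|^2}.$$

It lies in $[0,1]$, and it is unchanged if we require $G=R$.

One part of the bend can be computed exactly. Suppose that $K\ge2$ and fourth moments exist. Let $\kappa_3$ and $\kappa_4$ be the skewness and excess kurtosis of $W$, and put

$$d=\kappa_4-\kappa_3^2,\qquad Q=W^2-1-\kappa_3W,\qquad Q_1=\sum_j(W_j^2-p_j-\kappa_3W_j).$$

Both $Q$ and $Q_1$ are orthogonal to $1$ and $W$. Independence gives

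$$E[RW^2]=E[RQ]=E[RQ_1],\qquad \|Q_1\|^2=2H+d,\qquad \|Q\|^2=2+d.\tag{4}$$

Taking $G=Q_1$, we obtain

$$\Lambda\ge\frac{2H+d}{2+d}.\tag{5}$$

The main task is to show that no choice of direct effects, however irregular, does much better. The central limit theorem does not imply this: Section 4 gives asymptotically normal sums with $\Lambda=1$.

### 3.1 UNEQUAL CAUSES

We call the causes *regular*, with constant $L\ge1$, if two conditions hold.

1. *For every $j$ and $t\ge0$, $P(W_j>t+L\sqrt{p_j})\le\frac12P(W_j>t)$, and likewise for $-W_j$.*

2. *The smooth causes have total share at least $1/L$. Here a cause is smooth if $W_j$ has a density of total variation at most $L/\sqrt{p_j}$.*

Condition 1 holds whenever $|W_j|\le L\sqrt{p_j}$, so discrete causes are allowed. Any collection of log-concave causes is regular with $L=3$.[1] Below, $c$, $C$ and implied constants depend only on $L$ and on the order $k$ or $m$, except in Theorem 4 and its proof.

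Let $q$ be the density of $W$, and let $\rho_m=(-1)^mq^{(m)}/q$. Let $\gamma_m$ be the joint cumulant of $G$ with $m$ copies of $W$. Thus $\gamma_1=a$ and $\gamma_2=E[GW^2]$.

**Theorem 1** *Let $k\ge1$. If the causes are regular and $p_*\le c$, then for all direct effects,*

$$\Big\|\lambda(W)-\sum_{m=1}^k\frac{\gamma_m}{m!}\rho_m(W)\Big\|\le C\sqrt{H_{k+1}}\,\|G\|.$$

*Moreover, $\|\rho_m(W)\|\le C$ and $|\gamma_m|\le C\sqrt{H_m}\|G\|$ for $m\le k$.*

*The remainder has the best possible order. Suppose that the causes are regular and all smooth, with any value of $p_*$. For every space spanned by the constants and $k$ functions of $W$, some $G\ne0$ has $\lambda(W)$ at distance at least $c\sqrt{H_{k+1}}\|G\|$ from that space.*

All proofs are given in the appendix.

The functions $\rho_m$ depend only on the distribution of $W$. Up to the stated error, the unknown direct effects therefore enter through just $k$ numbers. The first two have a simple meaning.

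**Theorem 2** *For regular causes, $\Lambda\le CH$. More precisely,*

$$\Big\|\lambda(W)-aW-\tfrac12E[RW^2]\,(W^2-1)\Big\|\le C\sqrt{H_3}\,\|R\|,\tag{6}$$

*and*

$$\Lambda=H+\frac{\kappa_4-\kappa_3^2}{2}+O\big(H\sqrt{p_*}\big).\tag{7}$$

*If every cause is smooth, then also $\Lambda\ge cH$. In particular, for log-concave causes, $\Lambda/H$ lies between two positive absolute constants.*

The direct effects need not be additive for a result of this kind. Each further order of interaction permits one further polynomial degree.

**Theorem 3** *Let the causes be regular, and let $G$ be a sum of square integrable functions, each involving at most $m$ of the $Z_j$. Then $E[G\mid W]$ is within $C\sqrt H\|G\|$ of a polynomial in $W$ of degree at most $m$.*

The example $G=W^m$ shows that the degree cannot be lowered.

---

[1] A standardized log-concave density is unimodal and bounded by one. Its tails are log-concave, and each side of the mean has probability at least $1/e$. Chebyshev's inequality then gives condition 1. A Gaussian cause with no direct effect can be split into arbitrarily small pieces, so it helps with condition 2 while adding arbitrarily little to $H$.

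### 3.2 IDENTICALLY DISTRIBUTED CAUSES

For identically distributed causes we can dispense with regularity. Let $W_j=U_j/\sqrt K$, where the $U_j$ are independent copies of a variable $U$ with mean zero and variance one. Write $\Lambda_K$ for the bending factor and $\mu_r=E[U^r]$.

**Theorem 4** *For every such $U$, exactly one of the following holds.*

1. *$\Lambda_K=1$ for every $K$.*

2. *$E[e^{\theta|U|}]<\infty$ for some $\theta>0$, and*
$$\Lambda_K=\frac{\mu_4-\mu_3^2-1}{2K}+O(K^{-3/2}),$$
*where the implied constant depends on the distribution of $U$.*

Thus, if merging any number of causes restricts the worst-case bend at all, it does so at rate $1/K$, with a constant fixed by two moments.

### 3.3 TESTING A MERGED CANDIDATE

Theorem 2 says that $E[Y\mid W,\epsilon_X]$ is within $C\sqrt H\|G\|$ of an additive function of $X$ and $\epsilon_X$. This leaves little for an additivity test to detect.[2] One might hope to do better by looking beyond conditional means. The next result limits every test.

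**Theorem 5** *In model (1)–(3), let the causes be regular, with $|W_j|,|G_j|\le L\sqrt{p_j}$. Suppose that $\epsilon_Y=\epsilon_Y'+\eta$, where $\eta\sim N(0,1/L)$ is independent of $(\epsilon_X,\epsilon_Y')$ and these variables are jointly independent of the causes. Then the law of $(W,X,Y)$ is within Kullback–Leibler divergence $CH$ of a model in which $W$ is an instrument and the causal curve is $s(x)+ax$.*

*Consequently, any level $\alpha$ test of instrument validity based on $n$ observations of $(W,X,Y)$ has power at most $\alpha+C\sqrt{nH}$.*

The error $a$ in the slope need not be small. It is only the evidence of invalidity that disappears.

---

[2] This can happen with two candidates. If $W_1$ and $W_2$ are identically distributed, then $E[a_1W_1+a_2W_2\mid W]=(a_1+a_2)W/2$ for all $a_1,a_2$. The linear test that Chu et al implement keeps the candidates separate in one of its regressions, and so avoids the problem.

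### 3.4 THE TREATMENT AS ITS OWN SEMI-INSTRUMENT

Now let the causes be hidden and regular, with $X=W$. If an estimator of $E[Y\mid X]$ has $L^2$ error $r_n$, Theorem 2 shows that it estimates $s$, up to an affine function, with error at most

$$r_n+C\sqrt H\,\|G\|.\tag{8}$$

Equation (4) also gives a sensitivity analysis with no unknown constants. We call it the *concentration algorithm*:

1. Standardize $X$ and estimate $d=\kappa_4-\kappa_3^2$.

2. Estimate the partial correlation $r$ of $Y$ and $X^2$ given $X$.

3. Report $H_{\min}=r^2-(1-r^2)d/2$.

If $s$ is affine, the residual of $Y$ on $X$ is $R+\epsilon_Y$. By (4) and Cauchy–Schwarz, the population values satisfy $r^2\le(2H+d)/(2+d)$. Hence $p_*\ge H\ge H_{\min}$. To explain away the curvature, one must postulate a single cause that accounts for at least a share $H_{\min}$ of the variance of the treatment. This calculation needs only the existence of the moments involved.

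Finally, suppose that $X=W+\epsilon_X$, where $\epsilon_X$ is independent of $\epsilon_Y$ but has any size and distribution. The conditional mean of $\rho_1(W)$ given $X$ is $-q_X'(X)/q_X(X)$, where $q_X$ is the density of $X$. Theorem 1 and Jensen's inequality give, for $p_*\le c$,

$$\Big\|E[Y\mid X]-s(X)+a\,\frac{q_X'(X)}{q_X(X)}\Big\|\le C\sqrt H\,\|G\|.$$

A large non-Gaussian cause can therefore turn the tilt into a bend. However, the shape of that bend is observable, and only one coefficient remains unknown. For jointly Gaussian $(W,G)$ this reduces to Tweedie's formula (Efron 2011).

## 4 EXAMPLES

### 4.1 GAUSSIAN CAUSES

For Gaussian causes, the Hermite polynomials satisfy

$$E[\mathrm{He}_m(W)\mid W_j]=p_j^{m/2}\,\mathrm{He}_m(W_j/\sqrt{p_j}).$$

The nonzero squared singular values of the map $G\mapsto\lambda$ are therefore $H_1,H_2,\dots$, and $\Lambda=H$ exactly.

This case also shows that no method can remove the second term of (8). Take $K\ge2$ equal shares, $X=W$, $s=0$, $\epsilon_Y=0$, and

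$$G=\sqrt{K/2}\,\sum_j(W_j^2-1/K).$$

Then $\|G\|=1$. By the independence of the Gaussian sample mean and sample variance,

$$Y=\frac{X^2-1}{\sqrt{2K}}+\frac{\chi^2_{K-1}-(K-1)}{\sqrt{2K}},$$

where the second term is independent of $X$. The same joint law thus arises from an unconfounded model with a quadratic causal curve. Modulo affine functions, the two curves are at distance $\sqrt H$. At every sample size, every estimator has expected error at least $\sqrt H/2$ in one of the two models.

### 4.2 OTHER CAUSES

Table 1: Bending factors for identically distributed causes

| Distribution before standardizing | $\Lambda_K$ |
|---|---|
| uniform | $\sim 2/(5K)$ |
| normal | $1/K$ |
| exponential | $\sim 2/K$ |
| Laplace | $\sim 5/(2K)$ |
| lognormal, or Student with finite variance | $1$ |
| uniform on $\{0,1,\sqrt2\}$ | $1$ |

The first four rows follow from Theorem 2 and Section 4.1, and the fifth from Theorem 4. In the last row, the sum reveals how often each value occurred. Every $\sum_jg(U_j)$ is then a function of the sum. The last two rows show that neither regularity condition can simply be dropped.

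## 5 DISCUSSION AND FUTURE WORK

### 5.1 THE ASSUMPTIONS

The causes must be independent. Dependent variables have to be grouped into one cause, which may then have a large share. Many small variables driven by one socioeconomic factor, for example, need not give a small $H$.

The causes must also add on the scale on which the treatment is measured. On the outcome side, Theorem 3 describes what is lost when they interact.

Regularity excludes purely discrete sums, and rare binary causes make $L$ large. We have not optimized the constants in the theorems, so the concentration algorithm is the result best suited to numerical use.

### 5.2 FUTURE WORK

Theorem 4 does not say which alternative holds for every distribution. An exponential moment is necessary for the second, and regularity is sufficient. We do not have an explicit condition that is both. It would also be useful to treat weakly dependent causes, and discrete scores recorded with finite precision.

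## Appendix

Write $F=\sum_IF_I$ for the orthogonal (Hoeffding) decomposition of a function of the causes, indexed by sets $I\subseteq\{1,\dots,K\}$. Let $\Pi_mF=\sum_{|I|=m}F_I$. By duality,

$$\Lambda=\sup\{\|\Pi_1\phi(W)\|^2:\ \|\phi(W)\|\le1,\ \phi(W)\perp1,W\}.\tag{9}$$

If $B$ has an absolutely continuous density $q_B$, its score is $\xi=-q_B'(B)/q_B(B)$ and its Fisher information is $\mathrm{FI}(B)=E\xi^2$. When this is finite, $E\psi'(B)=E[\psi(B)\xi]$ for smooth $\psi$ with $\psi,\psi'$ bounded, and $\int|q_B'|\le\mathrm{FI}(B)^{1/2}$.

We use three published inequalities.

- If three independent variables have densities of total variation $v_1,v_2,v_3$, their sum has Fisher information at most $(v_1v_2+v_1v_3+v_2v_3)/2$ (Bobkov, Chistyakov and Götze 2014).
- For independent $B,B'$, we have $1/\mathrm{FI}(B+B')\ge1/\mathrm{FI}(B)+1/\mathrm{FI}(B')$ (Stam 1959).
- The Kullback–Leibler divergence of the law of $B$ from $N(0,1)$ is at most $\frac12E(\xi-B)^2$ (Gross 1975).

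Condition 1 bounds each moment of $W_j/\sqrt{p_j}$. The Marcinkiewicz–Zygmund inequality then bounds each moment of $W$.

Define the Appell polynomials $A_{m,j}$ by

$$e^{tw}/E[e^{tW_j}]=\sum_{m\ge0}A_{m,j}(w)\,t^m/m!.$$

They satisfy $A_{0,j}=1$ and, for $m\ge1$,

$$A_{m,j}'=mA_{m-1,j},\qquad EA_{m,j}(W_j)=0,\qquad\|A_{m,j}(W_j)\|\le Cp_j^{m/2}.$$

Also $\gamma_m=\sum_jE[G_jA_{m,j}(W_j)]$. Cauchy–Schwarz gives $|\gamma_m|\le C\sqrt{H_m}\|G\|$, and the same bound holds for any partial sum over $j$.

Cumulant expansions against smooth test functions are classical (Barbour 1986). Here we need a remainder controlled by the $L^2$ norm of the test function alone. We begin with a Hardy-type inequality. Its tail condition is of the kind that Bobkov and Götze (1999) use for Poincaré inequalities for convex functions.

**Lemma 1** *Suppose that $P(U>t+b)\le\frac12P(U>t)$ for all $t\ge0$, and likewise for $-U$. Put $N(\psi)=\sup_{|h|\le b}\|\psi(U+h)\|$. If $\psi$ is continuously differentiable and $E\psi(U)=0$, then $N(\psi)\le9b\,N(\psi')$.*

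*Proof.* Let $\theta=(\log2)/(2b)$. For $w>0$, Cauchy–Schwarz gives

$$(\psi(w)-\psi(0))^2\le\theta^{-1}\int_0^w\psi'(x)^2e^{\theta(w-x)}dx.$$

For $x\ge0$,

$$E[e^{\theta(U-x)};U>x]\le\sum_{i\ge0}2^{(i+1)/2}2^{-i}P(U>x)\le10\,P(x<U\le x+b).$$

By Fubini's theorem,

$$E[(\psi(U)-\psi(0))^2;U>0]\le\frac{10}\theta\int_0^bE\psi'(U-h)^2\,dh\le29b^2N(\psi')^2.$$

The negative half-line is treated in the same way. Thus $\|\psi(U)\|\le\|\psi(U)-\psi(0)\|\le8bN(\psi')$. Finally, $\|\psi(U+h)-\psi(U)\|\le bN(\psi')$ for $|h|\le b$. ∎

**Lemma 2** *Fix $M$. Under condition 2, if $p_*$ is small enough in terms of $L$ and $M$, there are $M$ disjoint groups of smooth causes whose sums have Fisher information at most $C(L,M)$.*

*Proof.* Order the smooth shares as $p_{(1)}\ge p_{(2)}\ge\cdots$, and form consecutive triples. The sum of triple $i$ has reciprocal Fisher information at least $2p_{(3i)}/(3L^2)$. Moreover, $\sum_ip_{(3i)}\ge(1/L-2p_*)/3$.

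For small $p_*$, we can distribute the triples so that the numbers $p_{(3i)}$ add to at least $1/(4LM)$ in each group. Stam's inequality finishes the proof. ∎

**Proof of Theorem 1.**

Let $\phi$ be smooth and compactly supported, with $\|\phi(W)\|=1$. Put $\beta_m=E\phi^{(m)}(W)$. If $\xi_1,\dots,\xi_m$ are the scores of disjoint groups from Lemma 2, integration by parts gives

$$\beta_m=E[\phi(W)\xi_1\cdots\xi_m].$$

Thus $\rho_m(W)=E[\xi_1\cdots\xi_m\mid W]$ has bounded norm, and $\beta_m=E[\phi(W)\rho_m(W)]$. Since smooth compactly supported functions are dense in $L^2(W)$, it suffices to prove

$$\Big|E[G\phi(W)]-\sum_{m=1}^k\frac{\gamma_m\beta_m}{m!}\Big|\le C\sqrt{H_{k+1}}\|G\|.\tag{10}$$

Use Lemma 2 to choose two disjoint families of $3k+3$ groups each. Every cause lies outside at least one family. The expression inside the absolute value in (10) is linear in $G$, and the $G_j$ are orthogonal. We may therefore fix one family and assume that $G$ involves only the set $J$ of causes outside it.

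Reserve $k+1$ groups of this family, with scores $\xi_1,\dots,\xi_{k+1}$, for integration by parts. The other $2k+2$ groups will absorb small shifts.

Put $b_*=2L\sqrt{p_*}$. Call a value $v$ of a group sum $B$ *safe* if $q_B(v+h)\ge q_B(v)/2$ for all $|h|\le b_*$. At an unsafe value, $q_B(v)\le2\int_{v-b_*}^{v+b_*}|q_B'|$. Hence

$$P(B\text{ unsafe})\le4b_*\int|q_B'|\le C\sqrt{p_*}.$$

Also, for $F\ge0$ and $|h|\le b_*$, we have $E[F(B+h);B\text{ safe}]\le2EF(B)$.

Let $\mathcal E$ be the event that at least one of the $2k+2$ sums is safe. Independence and a union bound give

$$P(\mathcal E^c)\le Cp_*^{k+1}\le CH_{k+1},\qquad E[\phi(W+h)^2;\mathcal E]\le4k+4\quad(|h|\le b_*).\tag{11}$$

By conditioning, the second bound also holds when $h$ depends on a cause in $J$.

For $j\in J$, define

$$\psi_j(w)=E[\phi(w+W-W_j)1_{\mathcal E}].$$

The reserved groups are independent of $\mathcal E$, so

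$$\psi_j^{(k+1)}(w)=E[\phi(w+W-W_j)1_{\mathcal E}\,\xi_1\cdots\xi_{k+1}].$$

Cauchy–Schwarz and (11) give $\|\psi_j^{(k+1)}(W_j+h)\|\le C$ for $|h|\le b_*$.

The numbers

$$\tilde\beta_m=E\psi_j^{(m)}(W_j)=E[\phi^{(m)}(W)1_{\mathcal E}]$$

do not depend on $j$. They satisfy

$$|\tilde\beta_m-\beta_m|\le\|1_{\mathcal E^c}\xi_1\cdots\xi_m\|\le C\sqrt{H_{k+1}}.$$

Let $r_j=\psi_j-\sum_{m=0}^k\tilde\beta_mA_{m,j}/m!$. Then $Er_j^{(m)}(W_j)=0$ for $0\le m\le k$, and $r_j^{(k+1)}=\psi_j^{(k+1)}$. Applying Lemma 1 a total of $k+1$ times, with $b=L\sqrt{p_j}$, yields $\|r_j(W_j)\|\le Cp_j^{(k+1)/2}$. Therefore

$$E[G\phi(W)1_{\mathcal E}]=\sum_{j\in J}E[G_j\psi_j(W_j)]=\sum_{m=1}^k\frac{\gamma_m\tilde\beta_m}{m!}+O\big(\sqrt{H_{k+1}}\|G\|\big).$$

Since $G$ is independent of $\mathcal E$, we also have $|E[G\phi(W)1_{\mathcal E^c}]|\le\|G\|P(\mathcal E^c)^{1/2}$. Replacing $\tilde\beta_m$ by $\beta_m$ proves (10).

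For optimality, choose a polynomial $\phi$ of degree at most $k+1$ that has unit norm and is orthogonal to the given space. Expand it as $\sum_{m=1}^{k+1}t_mA_m$ in the Appell polynomials of $W$. The moment bounds imply $\sum_mt_m^2\ge c$. The generating function gives $E[A_m(W)\mid Z_j]=A_{m,j}(W_j)$.

Each $W_j/\sqrt{p_j}$ has a bounded density and bounded moments. On polynomials of degree at most $k+1$, its $L^2$ norm is therefore uniformly equivalent to the norm of the coefficients.[3] Consequently,

$$\|\Pi_1\phi(W)\|^2=\sum_j\Big\|\sum_mt_mA_{m,j}(W_j)\Big\|^2\ge c\sum_j\sum_mt_m^2p_j^m\ge cH_{k+1}.$$

Take $G=\Pi_1\phi(W)$. The distance from $\lambda(W)$ to the space is at least $E[G\phi(W)]=\|G\|^2\ge c\sqrt{H_{k+1}}\|G\|$. ∎

---

[3] On a fixed bounded interval, the set where a polynomial of bounded degree and unit coefficient norm is smaller than $\varepsilon$ in absolute value has measure tending uniformly to zero with $\varepsilon$. This gives the lower bound. The change from monomials to standardized Appell polynomials is unit triangular with bounded entries.

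---

Let $W_I=\prod_{j\in I}W_j$ and $e_m=\sum_{|I|=m}W_I$. The next proof uses the standard device of decoupling by a random partition.

**Lemma 3** *Let the causes be regular, with $p_*\le c$. If $\|\phi(W)\|=1$ and $\beta_m=E[\phi(W)\rho_m(W)]$, then*

$$\|\Pi_m\phi(W)-\beta_me_m\|\le C\sqrt H,\qquad\|\rho_m(W)-\mathrm{He}_m(W)\|\le C\sqrt H.$$

*Proof.* Give each cause one of $m$ colors, independently and uniformly. Call the coloring good if the smooth causes of each color have total share at least $1/(2mL)$. By Chebyshev's inequality, it is bad with probability at most $CH$.

Fix a good coloring, with color sums $B_i$ and scores $\xi_i$. After rescaling, each color class is regular with constant $2mL$. Apply Theorem 1 with $k=1$ and take adjoints. On $L^2(B_i)$, the operators

$$\psi\mapsto\Pi_1\psi(B_i)\qquad\text{and}\qquad\psi\mapsto E[\psi(B_i)\xi_i]B_i$$

then differ in norm by at most $C\sqrt H$. Their norms are bounded, so their tensor products over $i$ also differ by at most $C\sqrt H$.

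Apply these products to $\phi(B_1+\dots+B_m)$. We obtain

$$\sum_I\|\phi_I-\beta_mW_I\|^2\le CH,$$

where the sum is over sets with exactly one cause of each color. For a bad coloring, this sum is at most $C$. Each set of size $m$ is included with probability $m!/m^m$. Averaging over colorings proves the first bound.

For the second, put $\pi_r=\sum_jW_j^r$. By Newton's identities, $m!e_m$ is a fixed polynomial in $\pi_1,\dots,\pi_m$. Its value at $(W,1,0,\dots,0)$ is $\mathrm{He}_m(W)$.

In each fixed $L^t$ norm, $\pi_2-1=O(\sqrt H)$ by the Marcinkiewicz–Zygmund inequality. For $r\ge3$, $\pi_r=O(\sum_jp_j^{3/2})=O(\sqrt H)$ by the triangle inequality. Hölder's inequality now gives $\|m!e_m-\mathrm{He}_m(W)\|\le C\sqrt H$.

Finally, $m!\|e_m\|^2=1-O(H)$, since it is the probability that $m$ independent draws from $(p_j)$ are distinct. Pairing the first bound with $m!e_m$ gives $E[\phi(W)\mathrm{He}_m(W)]=\beta_m+O(\sqrt H)$, uniformly in $\phi$. ∎

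**Proof of Theorem 2.**

If $p_*>c$, the upper bounds hold after enlarging $C$, so suppose that $p_*\le c$. Apply Theorem 1 to $R$, for which $\gamma_1=0$. With $k=1$ we get $\Lambda\le CH$.

With $k=2$, replace $\rho_2(W)$ by $W^2-1$ using Lemma 3. The additional error is at most $C|\gamma_2|\sqrt H\le CH\|R\|$. Since $H^2\le H_3$, this proves (6).

By (4), the supremum of $|E[RW^2]|/\|R\|$ is $\sqrt{2H+d}$. Also $\|W^2-1\|^2=2+\kappa_4$, and $|\kappa_4|,|d|\le CH$. Thus (6) gives

$$\sqrt\Lambda=\sqrt{H+d/2}+O(\sqrt{H_3}).$$

Squaring and using $H_3\le p_*H$ proves (7). The bound $\Lambda\ge cH$ is the optimality statement of Theorem 1 for the affine functions. ∎

**Proof of Theorem 3.**

Again we may assume that $p_*\le c$. Let $\phi(W)$ have unit norm and be orthogonal to polynomials of degree at most $m$. For $1\le r\le m$, Lemma 3 gives first $|\beta_r|\le C\sqrt H$, and then $\|\Pi_r\phi(W)\|\le C\sqrt H$.

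The Hoeffding components of $G$ above order $m$ vanish. Hence $|E[G\phi(W)]|\le C\sqrt H\|G\|$. Take the supremum over $\phi$. ∎

**Proof of Theorem 4.**

Suppose that $\Lambda_m<1$ for some $m$. Constants may now depend on $m$ and on the law of $U$. Write $S_m=U_1+\dots+U_m$, and let $\mathrm{dist}(u)$ be the $L^2(U)$ distance from $u$ to the affine functions. We claim that, for square integrable $u$ and $\psi$,

$$\mathrm{dist}(u)\le C\Big\|\psi(S_m)-\sum_{i\le m}u(U_i)\Big\|.\tag{12}$$

Call the norm on the right $\delta$. Subtracting corresponding affine functions from $u$ and $\psi$, we may assume that $\psi(S_m)\perp1,S_m$. Let $\psi_1$ be its first Hoeffding kernel. The components above order one have total norm at most $\delta$. By (9),

$$m\|\psi_1\|^2\le\Lambda_m\big(m\|\psi_1\|^2+\delta^2\big).$$

Thus $\|\psi_1\|\le C\delta$. Since $\|\psi_1-(u-Eu)\|\le\delta$, the claim follows.

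*Exponential moment.* Put $u(x)=\exp(\theta\min(|x|,N))-1$ and $u_i=u(U_i)$. Relabel so that $u_1$ is the largest. The function $\min(|x|,N)$ is even and subadditive, so

$$\frac{1+u_1}{\prod_{i>1}(1+u_i)}\le1+u(S_m)\le\prod_i(1+u_i).$$

Using $1/y\ge2-y$ and $u_i\le\sqrt{u_1u_i}$, we obtain the symmetric bound

$$\Big|u(S_m)-\sum_iu_i\Big|\le\Big[\prod_i(1+u_i)-1-\sum_iu_i\Big]+2\sum_{i<j}\sqrt{u_iu_j}.$$

When $\|u\|\le1$, independence and (12) therefore give

$$\mathrm{dist}(u)\le C(\|u\|^2+Eu).$$

Suppose that $U$ has no exponential moment, and fix a small $\varepsilon>0$. For every $\theta>0$ we can choose $N$ so that $\|u\|=\varepsilon$. As $\theta\to0$, these functions tend to zero pointwise. They are bounded in $L^2$, so they also tend to zero weakly. Hence $Eu\to0$ and $\mathrm{dist}(u)\to\varepsilon$. This gives $\varepsilon\le C\varepsilon^2$, a contradiction.

*Asymptotics.* Let $K$ be large, and let $\phi(S_K)$ have unit norm and be orthogonal to $1,S_K$. Its Hoeffding kernels satisfy $\|\phi_r\|\le\binom Kr^{-1/2}$, and $\phi_1\perp1,U$. With errors measured in $L^2$,

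$$E[\phi\mid U_1,\dots,U_{m+1}]-E[\phi\mid U_1,\dots,U_m]-\phi_1(U_{m+1})=\sum_{i\le m}\phi_2(U_i,U_{m+1})+O(K^{-3/2}).$$

For each value of $U_{m+1}$, the left side is a function of $S_m$. Apply (12) and integrate over that value. This shows that $\phi_2$ is within $O(K^{-3/2})$ of its projection onto functions linear in the first argument. By symmetry,

$$\phi_2(U_1,U_2)=\beta U_1U_2+O(K^{-3/2}),\qquad|\beta|\le\binom K2^{-1/2}.$$

It follows that

$$E[\phi\mid U_1,\dots,U_m]-\tfrac\beta2S_m^2=\sum_{i\le m}\big(\phi_1(U_i)-\tfrac\beta2U_i^2\big)+O(K^{-3/2}).$$

Put $\Delta=\mathrm{dist}(U^2)^2=\mu_4-\mu_3^2-1$. A second application of (12) gives

$$\|\phi_1\|\le\tfrac12|\beta|\sqrt\Delta+O(K^{-3/2}).$$

By (9), $\Lambda_K=\sup K\|\phi_1\|^2\le\Delta/(2K)+O(K^{-3/2})$. Inequality (5) supplies the matching lower bound $\Delta/(\Delta+2(K-1))$. ∎

**Proof of Theorem 5.**

Put $V=R+\eta$, so that

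$$Y=s(X)+aX+(V+\epsilon_Y'-a\epsilon_X).$$

Replacing $V$ by an independent copy makes $W$ an instrument. By data processing, the divergence between the two models is at most the mutual information $\mathrm{MI}(W;V)$. We show that this is at most $CH$. The power bound then follows from Pinsker's inequality.

*Decoupling some causes.* Write $\eta=\eta_0+\sum_j\eta_j$, with independent normal terms of variances $1/(2L)$ and $p_j/(2L)$. Put $R_j=G_j-aW_j$ and $V_j=R_j+\eta_j$.

Since $|R_j|\le C\sqrt{p_j}$, the conditional density of $V_j$ given $W_j$ is at least $c_0$ times the uniform density on $[-\sqrt{p_j},\sqrt{p_j}]$. Here $0<c_0\le\frac12$ depends only on $L$. We can therefore generate the pairs $(W_j,V_j)$ by first marking each index independently with probability $c_0$. At a marked index, $V_j$ is uniform and independent of $W_j$. At an unmarked index, the pair has the residual law.

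In both cases $W_j$ keeps its law, and $V_j/\sqrt{p_j}$ is centered and uniformly subgaussian. The marks are thus independent of $W$, and

$$\mathrm{MI}(W;V)\le\mathrm{MI}(W;V\mid\text{marks}).$$

For any marks, the conditional information is at most $\mathrm{Var}(\sum_jV_j)/(2\mathrm{Var}\,\eta_0)\le C$. We may therefore assume that $p_*$ is small.

The conditional covariance

$$\delta=E[WV\mid\text{marks}]=(1-c_0)^{-1}\sum_{j\text{ unmarked}}E[W_jR_j]$$

has mean zero and variance at most $CH$. Except with probability $CH$, the marked smooth causes have total share at least $c_0/(2L)$. The exceptional marks contribute at most $CH$ to the information. Fix marks that are not exceptional, and work conditionally on them.

*An approximate Gaussian identity.* Form the two families of the proof of Theorem 1, with $k=1$, from marked smooth causes. Their group sums are independent of $V$ and of the remaining causes, jointly.

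Let $\phi(w,v)$ be smooth and compactly supported, with $\|\phi(W,V)\|=1$. For $j$ outside a given family, set

$$\psi_j(w,v)=E[\phi(w+W-W_j,\ v+V-V_j)1_{\mathcal E}].$$

Let $\nu$ be the density of $\eta_0$. For $i+l\le2$,

$$\partial_w^i\partial_v^l\psi_j(w,v)=E\Big[\phi(W+w-W_j,V)\,1_{\mathcal E}\,\xi_1\cdots\xi_i\,\frac{(-1)^l\nu^{(l)}(\eta_0-v+V_j)}{\nu(\eta_0)}\Big].$$

For $|w|\le L\sqrt{p_j}$, Cauchy–Schwarz and (11) bound this by $Ce^{Cv^2}$. Since $p_*$ is small and $V_j/\sqrt{p_j}$ is subgaussian, Taylor's theorem gives

$$\psi_j(W_j,V_j)=\psi_j(0,0)+\nabla\psi_j(0,0)\cdot(W_j,V_j)+O(p_j)\quad\text{in }L^2.$$

It also gives $\nabla\psi_j(0,0)=E[\nabla\phi(W,V)1_{\mathcal E}]+O(\sqrt{p_j})$. As in Theorem 1, removing $1_{\mathcal E}$ costs $O(\sqrt H)$.

Multiply the expansion by $W_j$, take expectations, and sum over $j$, assigning each index to a family that does not contain it. The events $\mathcal E^c$ contribute $O(\sqrt H)$ as before. Since $\sum_jp_j^{3/2}\le\sqrt H$,

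$$E[W\phi(W,V)]=E[\partial_w\phi(W,V)]+\delta\,E[\partial_v\phi(W,V)]+O(\sqrt H).$$

Integration by parts in $\eta_0$ gives $|E\,\partial_v\phi(W,V)|\le C$. By duality, the conditional score of $W$ given $V$ differs from $W$ by at most $C(\sqrt H+|\delta|)$ in $L^2$.

Gross's inequality now bounds the average divergence of the law of $W$ given $V$ from $N(0,1)$ by $C(H+\delta^2)$. That average is at least the mutual information. Averaging over the marks completes the proof. ∎
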